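# Greedy Maximization of Gaussian Information Gain Beyond 1 − 1/e: Volume, Interlacing, and Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy maximization of the information gain $\log\det(I+K_S)$ is the standard way to choose $k$ measurements of a Gaussian process or $k$ diverse items. Its usual guarantee, $1-1/e\approx0.632$, is tight for general monotone submodular functions. We show that it is not tight for information gain. For every kernel, noise level and budget, greedy obtains more than $0.680$ of the optimum, and on explicit instances it obtains less than $0.691$. We also determine its worst-case loss when measurements are highly informative. If greedy gains $\delta$ per step on average, the optimum gains at most $\delta+1+\log(1+\delta)$ per step, and this is sharp up to $o(1)$ as $\delta\to\infty$. Both directions rest on orthogonality. A single measurement is extremal when it acts on one eigendirection, and mutually orthogonal decoys give the bad instances.

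## 1 Introduction

Choosing $k$ items to maximize a log-determinant is a basic step in sensor placement (Krause & Guestrin, 2005), Gaussian process bandits (Srinivas et al., 2010) and inference in determinantal point processes (Kulesza & Taskar, 2012). The usual algorithm repeatedly takes the item of largest posterior variance. It is known as greedy selection, uncertainty sampling, or pivoted Cholesky factorization. The objective is monotone and submodular, so greedy attains $1-1/e$ of the optimum (Nemhauser et al., 1978).

For coverage functions, no efficient algorithm improves on this constant unless P = NP (Feige, 1998). For information gain, the worst case has been unclear. Sharma et al. (2015) explain the good performance of greedy through curvature, and Sviridenko et al. (2017) give curvature bounds for other algorithms. These bounds return to $1-1/e$ as the top eigenvalue of the kernel grows. Ohsaka (2022) rules out an approximation scheme and records greedy's $1-1/e$ as the known guarantee.

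Guarantees for the determinant itself give additive bounds on its logarithm. Greedy loses $O(k\log k)$ (Packer, 2004; Çivril & Magdon-Ismail, 2009). When $k$ equals the rank, it loses $O(k\log\log k)$ after an ellipsoidal preprocessing (Di Summa et al., 2015). Rounding a convex program loses $k+o(k)$ (Nikolov, 2015). None of these improves the multiplicative constant of greedy, which leaves two questions:

***Is $1-1/e$ the true worst-case ratio of greedy for Gaussian information gain?***

***How much can greedy lose when each measurement carries a large amount of information?***

Our first question arises from the analysis of expert routing by Su & Liu (2026). On an orthonormal dictionary, subset selection separates into scalar problems (their Theorem 6.1), so failures of greedy selection come from overlap between vectors. They also introduce a log-determinant diversity score and prove the standard $1-1/e$ bound for it (their Appendix J), without asking whether it is tight. Our analysis of arbitrary dictionaries resembles the orthonormal case in reducing to scalars. Each greedy step is dominated by a step acting on a single direction, so every instance obeys a system of scalar inequalities.

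This answers the first question negatively and locates the worst-case ratio $\rho$ to within $0.011$:
$$0.680<\frac{100}{147}\le\rho<0.691 .$$
We know of no earlier instance-independent guarantee for greedy above $1-1/e$. For the second question, the worst-case loss per step is $1+\log\delta+o(1)$, where $\delta$ is the average greedy gain. We do not determine the exact value of $\rho$.

## 2 Preliminaries

This section defines the objective, the algorithm, and the matrices that we track. Logarithms are natural.

### 2.1 Information Gain

Given $v_1,\dots,v_n\in\mathbb R^D$ with Gram matrix $K$ and a budget $k\le n$, define
$$F(S):=\log\det\Big(I+\sum_{i\in S}v_iv_i^\top\Big)=\log\det(I+K_S),\qquad \mathrm{OPT}:=\max_{|S|=k}F(S).$$
This is twice the mutual information between a standard Gaussian vector and its linear measurements along $(v_i)_{i\in S}$ under independent unit Gaussian noise. Other noise levels rescale the vectors. Repeated measurements are covered by listing each vector $k$ times.

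### 2.2 Greedy Selection

Set $A_0=I$. At step $t$, greedy takes an unselected index $i_t$ maximizing $v_i^\top A_{t-1}^{-1}v_i$, with ties broken arbitrarily. Call the maximum $s_t$, and put $A_t=A_{t-1}+v_{i_t}v_{i_t}^\top$. With $G=\{i_1,\dots,i_k\}$,
$$s_1\ge\dots\ge s_k,\qquad F(G)=\sum_{t=1}^k\log(1+s_t).$$
Write $\delta:=F(G)/k$. Let $\rho$ be the infimum of $F(G)/\mathrm{OPT}$ over all instances with $\mathrm{OPT}>0$.

For any positive semidefinite $L$, greedy maximization of $\det L_S$ is Cholesky factorization with the largest diagonal entry as pivot. We denote the pivots by $d_1\ge\dots\ge d_k$. For $L=I+K$, we have $d_t=1+s_t$.

### 2.3 Residual Covariance of a Competitor

Fix a set $O$ of size $k$. We follow its posterior covariance as greedy runs.

- If $s_k\ge1$, put $O_t=O$ and $C=\varnothing$.
- If $s_k<1$, put $O_t=O\setminus\{i_1,\dots,i_t\}$ and $C=\{t:i_t\in O\}$.

Let $m:=|O_k|=k-|C|$, and define
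$$P_t:=\big(v_i^\top A_t^{-1}v_j\big)_{i,j\in O_t},\qquad b:=\frac{\operatorname{tr}P_k}{m},\qquad a_t:=\frac{\operatorname{tr}(P_{t-1}-P_t)}{s_t}\quad(t\notin C).$$
Then $F(O)=\log\det(I+P_0)$. If all vectors indexed by $O\setminus G$ vanish, then $F(O)\le F(G)$. We exclude this trivial case, so $m$, $b$ and $s_k$ are positive.

## 3 A Volumetric Perspective

We first use only the orthogonal frame produced by Cholesky factorization. In this frame, the pivots limit the energy that a competitor can place in each tail of coordinates.

**Theorem 3.1 (Pivot Certificate).** *Let $L$ be positive semidefinite with greedy pivots $d_1\ge\dots\ge d_k>0$. For any $0<h_1\le\dots\le h_k$ and any set $O$ of size $k$,*
$$\det L_O\le\frac{\theta^k}{h_1\cdots h_k},\qquad \theta:=h_kd_k+\sum_{t<k}h_t(d_t-d_{t+1}).$$

*Proof.* See Appendix A.

Two choices of weights give the following bounds.

**Corollary 3.2 (Logarithmic Loss).**

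*(a) In the setting of Theorem 3.1,*
$$\det L_O\le\min\{k,\;1+\log(d_1/d_k)\}^k\,\det L_G .$$

*(b) For information gain,*
$$\mathrm{OPT}\le F(G)+k\big(1+\log(1+\delta)\big).$$

Di Summa et al. (2015) obtained a logarithmic dependence on the pivot range in their analysis of Khachiyan's algorithm. Part (a) gives its sharp form for every $k$. Part (b) shows that the ratio of greedy tends to one as $\delta\to\infty$, uniformly in the budget and the kernel.

*Proof.* See Appendix A.

In summary, volume alone controls greedy when the gains are large. Small and moderate gains require us to use the noise.

## 4 A Spectral Perspective

A noisy measurement changes the competitor's covariance by a matrix of rank at most one. It also shrinks no variance by more than a factor $1+s_t$. This section turns these two facts into scalar inequalities.

### 4.1 One Eigendirection as the Extremal Case

**Theorem 4.1 (Single-Direction Domination).** *Let $s>0$ and $0\preceq P\preceq P'\preceq(1+s)P$, with $\operatorname{rank}(P'-P)\le1$. Put $a=\operatorname{tr}(P'-P)/s$. If $\Gamma\in C^1[0,\infty)$ and $x\Gamma'(x)$ is concave, then*
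$$\operatorname{tr}\Gamma(P')-\operatorname{tr}\Gamma(P)\le\Gamma((1+s)a)-\Gamma(a).$$

Equality holds when one eigenvalue moves from $a$ to $(1+s)a$ and all others stay fixed. The theorem therefore compares an arbitrary measurement with one that leaves every orthogonal direction untouched. The proof uses the finite-dimensional form of Krein's spectral shift function (Krein, 1953).

*Proof.* See Appendix B.

### 4.2 Greedy Choice as a Trace Budget

**Theorem 4.2 (Trace Budget).** *In the notation of Section 2.3:*

*(a) For $t\notin C$, the matrices $P=P_t$ and $P'=P_{t-1}$ satisfy the hypotheses of Theorem 4.1 with $s=s_t$. For $t\in C$,*
$$\det(I+P_{t-1})=(1+s_t)\det(I+P_t).$$

*(b) We have $b\le s_k$. For every continuous nonincreasing $\eta:[b,\infty)\to[0,\infty)$ with bounded support,*
$$\sum_{t\notin C}\eta(s_t)\,a_t\le k\int_b^\infty\eta(s)\,\frac{ds}{s}.$$

*Proof.* See Appendix C.

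In summary, a greedy step can remove much of a competitor's value only by removing much of its trace. If that happens often, the competitor must have had large variances earlier, and greedy's earlier gains must have been large too.

## 5 The Decoy Barrier: From Orthogonality to Hard Instances

We now construct instances on which every step is an equality case of Theorem 4.1.

### 5.1 The Hidden Competitor

Greedy is offered $k$ mutually orthogonal decoys. The competitor spreads each of its vectors over all decoy directions through a Hadamard matrix, a classical device in determinant problems. At each step, the next decoy scores higher than every competitor vector.

**Theorem 5.1 (Orthogonal Decoys).** *Let $b\ge1$, and let $\pi$ be a positive continuous probability density on $[0,b]$. For every power of two $k$, there is an instance such that*
$$\frac{\mathrm{OPT}}k\ge\int_0^b\pi(x)\log\Big(1+\frac{1+be^x}{\pi(x)}\Big)dx,
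\qquad
\frac{F(G)}k\xrightarrow[k\to\infty]{}\int_0^b\pi(x)\log(1+be^x)\,dx .$$
*Greedy meets no ties, and allowing repeated measurements does not change its output.*

*Proof.* See Appendix D.

### 5.2 The Limits of Greedy Selection

**Corollary 5.2 (Sharpness).**

*(a) $\rho<0.691$.*

*(b) There are instances with $\delta\to\infty$ and $\mathrm{OPT}\ge F(G)+k(1+\log\delta-o(1))$.*

*(c) For every $R>1$, there are positive semidefinite instances and sets $O$ with $d_1/d_k\to R$ and $(\det L_O/\det L_G)^{1/k}\to1+\log R$.*

Thus both parts of Corollary 3.2 are asymptotically sharp, including their constants.

*Proof.* See Appendix E.

## 6 Narrowing the Gap: From 0.632 to 0.680

This section shows that no instance is much worse than the orthogonal decoys.

**Theorem 6.1 (Greedy Beats $1-1/e$).** *For every instance and every budget $k$,*
$$\mathrm{OPT}\le1.47\,F(G).$$

The proof splits on the competitor's final mean variance $b$. For $b\le1$, we apply Theorem 4.1 to $\Gamma(x)=\log(1+x)$. For $b>1$, we replace an initial part of this function by its tangent line. This modification accounts for the competitor having only $k$ eigenvalues. In both cases, an explicit weight $\eta$ in Theorem 4.2 reduces the claim to an inequality in the single variable $b$.

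*Proof.* See Appendix F.

## 7 Conclusion and Discussion

### 7.1 Conclusion

The submodular guarantee understates the worst-case performance of greedy on Gaussian information gain. The true ratio lies between $0.680$ and $0.691$. When the average gain $\delta$ is large, the worst-case loss per step is $1+\log\delta+o(1)$.

### 7.2 Discussion

First, the results require no change to the algorithm. They apply wherever greedy is used to bound the maximum information gain, as in Srinivas et al. (2010). Theorem 3.1 adds a certificate that can be computed from the pivots of a single run.

Second, diversity among the selected vectors does not certify their quality. In Theorem 5.1, greedy selects exactly orthogonal vectors and can still lose more than $30\%$. The loss comes from overlap between the selected vectors and the rejected ones.

## Limitations and Future Work

The exact value of $\rho$ remains open. Our weights were chosen to allow a short verification and are not optimal. The proof of Theorem 6.1 also uses only the monotonicity of the gains and the constraints on the competitor, although greedy's later choices are constrained at earlier steps too. Finally, our results assume independent measurement noise and a cardinality constraint.

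## A Proofs of Theorem 3.1 and Corollary 3.2

**Theorem 3.1.** Run $k-1$ pivoted Cholesky steps and write $L_O=B^\top B$. The first $k-1$ rows of $B$ are the Cholesky rows restricted to $O$. The remaining $k$ rows factor the residual matrix restricted to $O$.

For $t<k$, let $r_t$ be the squared norm of row $t$. Let $r_k$ be the total squared norm of the remaining rows. Then $\sum_{j\ge t}r_j$ is the sum over $O$ of the residual diagonal entries after $t-1$ steps, so it is at most $kd_t$.

Let $W$ be diagonal, with entries $h_1,\dots,h_{k-1}$ followed by $k$ copies of $h_k$. With $h_0=0$,
$$\operatorname{tr}(B^\top WB)=\sum_{t=1}^k(h_t-h_{t-1})\sum_{j\ge t}r_j\le k\sum_{t=1}^k(h_t-h_{t-1})d_t=k\theta .$$
Any $k$ diagonal entries of $W$ have product at least $h_1\cdots h_k$. The Cauchy–Binet formula and the AM–GM inequality give
$$h_1\cdots h_k\det L_O\le\det(B^\top WB)\le\theta^k.\qquad\square$$

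**Corollary 3.2.** For (a), take $h_t=1/d_t$. Then
$$\theta=1+\sum_{t<k}(1-d_{t+1}/d_t)\le\min\{k,\,1+\log(d_1/d_k)\}.$$

For (b), the case $\delta=0$ is trivial. Otherwise take $h_t=d_t^{-1-1/\delta}$. Since $d_k\ge1$,
$$\theta\le d_k^{-1/\delta}+\int_{d_k}^\infty u^{-1-1/\delta}\,du\le1+\delta .$$
Hence
$$F(O)\le k\log(1+\delta)+(1+1/\delta)F(G)=F(G)+k\big(1+\log(1+\delta)\big).\qquad\square$$

## B Proof of Theorem 4.1

If $a=0$, then $P'=P$. Assume $a>0$. The two matrices have the same kernel, so we may restrict to its orthogonal complement and take them positive definite.

Their eigenvalues interlace: $x_1'\ge x_1\ge x_2'\ge x_2\ge\cdots$. The intervals $[x_i,x_i']$ therefore have disjoint interiors. Let $E$ be their union. Then
$$\int_E\Gamma'=\operatorname{tr}\Gamma(P')-\operatorname{tr}\Gamma(P),\qquad
\int_E dx=as,\qquad
\int_E\frac{dx}x=\log\frac{\det P'}{\det P}\le\log(1+s).$$
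The last inequality holds because $P^{-1/2}P'P^{-1/2}$ has only one eigenvalue different from $1$, and that eigenvalue is at most $1+s$.

The interval $J=[a,(1+s)a]$ has length $as$ and satisfies $\int_Jdx/x=\log(1+s)$. Let $\alpha x+\nu$ be the affine function agreeing with $x\Gamma'(x)$ at the endpoints of $J$. By concavity, $x\Gamma'(x)-\alpha x-\nu$ is nonnegative on $J$ and nonpositive outside $J$. Evaluating at $x=0$ gives $\nu\ge0$. The sign pattern implies
$$\int_E\Big(\Gamma'-\alpha-\frac\nu x\Big)dx\le\int_J\Big(\Gamma'-\alpha-\frac\nu x\Big)dx .$$
The terms in $\alpha$ cancel, and therefore
$$\int_E\Gamma'\le\int_J\Gamma'+\nu\Big(\int_E\frac{dx}x-\int_J\frac{dx}x\Big)\le\Gamma((1+s)a)-\Gamma(a).\qquad\square$$

## C Proof of Theorem 4.2

**(a)** Put $g=v_{i_t}$. Since $g^\top A_{t-1}^{-1}g=s_t$, we have $A_{t-1}\preceq A_t\preceq(1+s_t)A_{t-1}$. Also,
$$A_t^{-1}=A_{t-1}^{-1}-\frac{A_{t-1}^{-1}gg^\top A_{t-1}^{-1}}{1+s_t}.$$
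For $t\notin C$ we have $O_t=O_{t-1}$, and these two facts give the claim.

For $t\in C$, the identity shows that $I+P_t$ is the Schur complement of the diagonal entry $1+s_t$ in $I+P_{t-1}$. This proves the determinant formula. It also gives $\operatorname{tr}P_{t-1}-\operatorname{tr}P_t\ge s_t$.

**(b)** Every diagonal entry of $P_{t-1}$ is at most $s_t$. For an unselected index, this is the greedy rule. A selected index $i_j$ remains tracked only if $s_k\ge1$, and its entry is at most $s_j/(1+s_j)<1$. Diagonal entries cannot increase with $t$, so $b\le s_k$.

Let $c_t=|C\cap\{t,\dots,k\}|$, so that $|O_{t-1}|=m+c_t\le k$. Telescoping the trace gives
$$(m+c_t)b+\sum_{j\ge t,\ j\notin C}a_js_j\le\operatorname{tr}P_{t-1}\le(m+c_t)s_t .$$
Given $u\ge b$, apply this at the first $t$ with $s_t\le u$, if there is one. We obtain
$$\sum_{j\notin C:\ s_j\le u}a_js_j\le k(u-b).$$

Put $h(s)=\eta(s)/s$, and integrate over $u\ge b$ against the positive measure $-dh(u)$. The left side becomes $\sum_{j\notin C}\eta(s_j)a_j$. Integration by parts turns the right side into $k\int_b^\infty h$. $\square$

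## D Proof of Theorem 5.1

Choose $b=x_1>x_2>\dots>x_{k+1}=0$ so that each interval $J_t=[x_{t+1},x_t]$ has $\pi$-mass $1/k$. Set
$$s_t=(1+1/k)\,be^{x_t},\qquad \lambda_t=k\int_{J_t}(1+be^x)\,dx .$$
Let $Q\in\{\pm1\}^{k\times k}$ satisfy $Q^\top Q=kI$. The instance consists of the decoys $g_t=\sqrt{s_t}\,e_t$ and the competitor vectors
$$o_i=\sum_{j=1}^kQ_{ij}\sqrt{\lambda_j/k}\;e_j,\qquad i=1,\dots,k.$$

Suppose that $g_1,\dots,g_{t-1}$ have been selected. The score of every $o_i$ is
$$\frac1k\sum_{j<t}\frac{\lambda_j}{1+s_j}+\frac1k\sum_{j\ge t}\lambda_j
\le(b-x_t)+\int_0^{x_t}(1+be^x)\,dx=be^{x_t}<s_t .$$
A later decoy $g_j$ scores $s_j<s_t$. A repeated decoy would score less than $1<s_t$. So greedy selects $g_t$.

Thus $F(G)/k=\frac1k\sum_t\log(1+s_t)$, which converges to the stated integral as a Riemann sum. Since $\sum_io_io_i^\top=\operatorname{diag}(\lambda)$, we have $\mathrm{OPT}\ge\sum_t\log(1+\lambda_t)$. Jensen's inequality for the density $k\pi$ on $J_t$ gives
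$$\log(1+\lambda_t)\ge k\int_{J_t}\pi\log\Big(1+\frac{1+be^x}{\pi}\Big)dx .$$
Summing over $t$ finishes the proof. $\square$

## E Proof of Corollary 5.2

Write $\mathbb E$ for expectation under $\pi$, and put $\zeta(x)=\pi(x)/(1+be^x)$. In Theorem 5.1, the limiting greedy gain is $\delta_\infty=\mathbb E\log(1+be^x)$. The first integral there exceeds $\delta_\infty$ by
$$\Delta=-\mathbb E\log\pi+\mathbb E\log(1+\zeta).$$

**(a)** Take $b=3$ and $\pi(x)=e^{-x/2}/Z$, where $Z=2(1-e^{-3/2})\approx1.55374$. Then
$$\mathbb Ex=2-\frac3{e^{3/2}-1}\approx1.13835,\qquad
\mathbb Ee^{-jx}=\frac{1-e^{-3(j+1/2)}}{(j+1/2)Z}.$$
Using $\log(1+y)\le y-y^2/2+y^3/3$ with $y=e^{-x}/3$,
$$\delta_\infty\le\log3+\mathbb Ex+\tfrac13\mathbb Ee^{-x}-\tfrac1{18}\mathbb Ee^{-2x}+\tfrac1{81}\mathbb Ee^{-3x}<2.367 .$$

Next, $-\mathbb E\log\pi=\log Z+\frac12\mathbb Ex>1.0098$. Moreover $\zeta\le1/(4Z)<0.162$, and
$$\mathbb E\zeta=Z^{-2}\Big(1-e^{-3}-3\log\frac4{3+e^{-3}}\Big)>0.0565 .$$
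Since $\log(1+\zeta)\ge\zeta(1-\zeta/2)\ge0.919\,\zeta$, we get $\Delta>1.061$. Hence $\rho\le2.367/3.428<0.691$.

**(b)** Take $b=r^2$ and $\pi(x)\propto e^{-x/r}$, with $r\to\infty$. Then $\delta_\infty=r+2\log r+o(1)$ and
$$\Delta\ge-\mathbb E\log\pi=1+\log r+o(1)=1+\log\delta_\infty+o(1).$$
For each $r$, take $k$ sufficiently large.

**(c)** Let $k$ be a large power of two, and put $j=\lfloor k/(1+\log R)\rfloor$. Define $d_t=1$ for $t>k-j$, and $d_t=d_{t+1}/(1-1/j)$ for $t\le k-j$. Backward induction gives $\frac1j\sum_{i\ge t}d_i\le d_t$ for all $t$.

Put $\lambda_t=(k-1)d_t/j$. Let $L$ be the Gram matrix of the vectors $\sqrt{d_t}\,e_t$ together with the vectors $o_i$ built from these $\lambda_t$ as in Appendix D. After $t-1$ decoys are selected, each $o_i$ has squared residual norm $\frac1k\sum_{l\ge t}\lambda_l<d_t$. So greedy selects the decoys, with pivots $d_t$. Finally,
$$\Big(\frac{\det L_O}{\det L_G}\Big)^{1/k}=\frac{k-1}j\to1+\log R,\qquad
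\frac{d_1}{d_k}=(1-1/j)^{-(k-j)}\to R.\qquad\square$$

## F Proof of Theorem 6.1

Put $\kappa=0.47$, and fix a set $O$ of size $k$. We prove $F(O)\le(1+\kappa)F(G)$.

### F.1 The Case $b\le1$

Put $\sigma=b/(1+b)\le\frac12$ and $\chi=1-\sigma/2$.

**Scalar reduction.** By concavity, $\log\det(I+P_k)\le m\log(1+b)$. Apply Theorems 4.1 and 4.2(a) with $\Gamma(x)=\log(1+x)$, and sum over the steps. This gives
$$F(O)\le F(G)+m\log(1+b)-\sum_{t\notin C}\ell_t,\qquad
\ell_t:=\log\frac{1+a_t}{1+a_t-s_t/(1+s_t)}. \tag{1}$$
Since $s_t\ge b$ and $1/z$ is convex,
$$\ell_t\ge\int_{1+a_t-\sigma}^{1+a_t}\frac{dz}z\ge\frac{\sigma}{a_t+\chi}.$$

**The weight.** Let $w=\chi\sqrt\kappa<1$. For $s=be^x$ with $x\ge0$, define
$$y=\Big(1-\sqrt{(1-w)^2+\kappa\chi x}\Big)_+,\qquad \eta(s)=\frac{\sigma y^2}{\chi^2}.$$
This $\eta$ is admissible in Theorem 4.2(b). Substituting $y$ for $x$,
$$H:=\int_b^\infty\eta(s)\frac{ds}s=\frac{2\sigma}{\kappa\chi^3}\int_0^wy^2(1-y)\,dy=\sigma\Big(\frac23\sqrt\kappa-\frac{\kappa\chi}2\Big).$$
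Since $\frac23\sqrt\kappa<\kappa$ and $\sigma\le\log(1+b)$, we have
$$H\le\kappa\log(1+s_t)\quad\text{for every }t. \tag{2}$$

**One step.** For $a\ge0$, the AM–GM inequality gives
$$\frac\sigma{a+\chi}+\eta a\ge2\sqrt{\sigma\eta}-\chi\eta=\frac\sigma\chi(2y-y^2)\ge\frac\sigma\chi(2w-w^2)-\kappa\sigma x .$$
Convexity in $x$ gives $\log(1+be^x)\ge\log(1+b)+\sigma x$. Hence, for $t\notin C$,
$$\ell_t+\eta(s_t)a_t+\kappa\log(1+s_t)\ge\sigma(2\sqrt\kappa-\kappa\chi)+\kappa\log(1+b). \tag{3}$$

**Summation.** Theorem 4.2(b) gives $\sum_{t\notin C}\eta(s_t)a_t\le(m+|C|)H$. Insert (3) into (1), and bound $|C|H$ by applying (2) to each $t\in C$. We obtain
$$F(O)\le(1+\kappa)F(G)-m\,f(\sigma),$$
where
$$f(\sigma)=\Big(\frac43\sqrt\kappa-\frac\kappa2\Big)\sigma+\frac\kappa4\sigma^2+(1-\kappa)\log(1-\sigma).$$
Here $f''=\kappa/2-(1-\kappa)/(1-\sigma)^2<0$ and $f(0)=0$. Also $f(\frac12)>0.3689-0.3674>0$. Thus $f\ge0$ on $[0,\frac12]$, which proves this case.

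### F.2 The Case $b>1$

Now $s_k\ge b>1$, so $C=\varnothing$ and $m=k$. Put
$$c=0.8,\qquad \psi=cb^{-\kappa},\qquad p=\frac\psi{1+b}\le0.4,\qquad \varphi(q)=q-1-\log q .$$

**Scalar reduction.** Define
$$\Gamma(x)=\min_{0<q\le p}\,[\varphi(q)+qx].$$
This equals $\varphi(p)+px$ for $x\le1/p-1$, and $\log(1+x)$ for larger $x$. So $\Gamma$ is $C^1$, it dominates $\log(1+x)$, and $x\Gamma'(x)=\min\{px,\,x/(1+x)\}$ is concave. Theorems 4.1 and 4.2(a) give
$$F(O)\le\operatorname{tr}\Gamma(P_0)\le k\big(\varphi(p)+pb\big)+\sum_{t=1}^k\big[\Gamma((1+s_t)a_t)-\Gamma(a_t)\big]. \tag{4}$$

**The weight.** Define
$$N(z)=\max_{0\le q\le p}q\,(ze^{p-q}-1),\qquad z(s)=\frac{cs^{-\kappa}}p,\qquad \eta(s)=N(z(s)).$$
The maximized expression is concave in $q$, with derivative $ze^{p-q}(1-q)-1$. There are three ranges.

- For $z\le e^{-p}$, we have $N(z)=0$.
- For $z=e^{q-p}/(1-q)$ with $0\le q\le p$, we have $N(z)=q^2/(1-q)$.
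- For $z\ge1/(1-p)$, we have $N(z)=p(z-1)$.

Thus $\eta$ is admissible in Theorem 4.2(b). Since $z(b)=1+b\ge1/(1-p)$, we have $p+\eta(b)=\psi$. With $H=\int_b^\infty\eta(s)\,ds/s$,
$$\kappa H=\int_0^p\frac{q^2(2-q)}{(1-q)^2}\,dq+\int_{1/(1-p)}^{1+b}p(z-1)\frac{dz}z=p\big(b-\log(1+b)\big)+\beta(p),$$
where
$$\beta(p)=p+(1-p)\log(1-p)-\frac{p^2}2=\sum_{j\ge3}\frac{p^j}{j(j-1)}.$$

**One step.** Fix $s\ge b$ and $a\ge0$, and write $\eta=\eta(s)$. Choose $q\in(0,p]$ with $\Gamma(a)=\varphi(q)+qa$. Put
$$\omega=\frac{q+\eta}{1+s}\le\frac\psi{1+s}\le p .$$
Then $\Gamma((1+s)a)\le\varphi(\omega)+(q+\eta)a$, so
$$\Gamma((1+s)a)-\Gamma(a)\le\eta a+\log(1+s)+\omega-\big[q+\log(1+\eta/q)\big].$$
By the definition of $N$, the bracket is at least $p+\log z(s)$. Therefore
$$\varphi(p)+\Gamma((1+s)a)-\Gamma(a)\le\eta a+(1+\kappa)\log(1+s)-1-\log c+\Big[\frac\psi{1+s}+\kappa\log\frac s{1+s}\Big].$$
The last bracket is at most
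$$\tau(\psi):=\max_{0\le u<1}\,[\psi u+\kappa\log(1-u)]=
\begin{cases}\psi-\kappa-\kappa\log(\psi/\kappa),&\psi\ge\kappa,\\0,&\psi<\kappa.\end{cases}$$

**Summation.** Insert this into (4) and apply Theorem 4.2(b). We obtain
$$F(O)\le(1+\kappa)F(G)+k\big(U(b)-1-\log c\big),$$
where
$$U=U_0+\frac{\beta(p)}\kappa+\tau(\psi),\qquad U_0=\frac p\kappa\big((1+\kappa)b-\log(1+b)\big).$$
Since $1+\log c>0.7768$, it remains to prove $U(b)\le0.7768$ for $b\ge1$.

**The one-variable inequality.** Let primes denote derivatives in $\log b$, and put $\sigma=b/(1+b)\ge\frac12$. Then
$$p'=-p(\kappa+\sigma),\qquad p''=p\big[(\kappa+\sigma)^2-\sigma(1-\sigma)\big]\ge0 .$$
As $\beta$ is increasing and convex, $\beta(p)$ is decreasing and convex in $\log b$. The derivative of $\tau(\psi)$ in $\log b$ is $-\kappa(\psi-\kappa)_+$, so it too is nonincreasing and convex. Moreover,
$$U_0'=\frac p\kappa(\kappa+\sigma)\big(\log(1+b)-\kappa b\big).$$
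This is negative for $b\ge3$, so it suffices to consider $1\le b\le3$.

On that interval,
$$U_0''=-\frac{p''}\kappa\big(\log(1+b)-\kappa b\big)-\frac{\kappa+\sigma}\kappa\,\psi\sigma\Big(\kappa-\frac1{1+b}\Big).$$
We have $p\le0.4$, $\psi\le0.8$, $\sigma\le0.75$, $\kappa-\frac1{1+b}\le0.22$, and $\log(1+b)-\kappa b\le\varphi(\kappa)<0.226$. Hence
$$U_0''\ge-\frac{0.4\cdot1.22^2\cdot0.226+1.22\cdot0.8\cdot0.75\cdot0.22}{0.47}>-0.63 .$$
So $U+0.315(\log b)^2$ is convex in $\log b$. On an interval of length $\ell$ in $\log b$, the function $U$ therefore exceeds its larger endpoint value by at most $0.63\,\ell^2/8$.

Direct evaluation gives the following values, rounded to five decimals.

| $b$ | $U_0$ | $\beta(p)/\kappa$ | $\tau(\psi)$ | $U$ |
|---|---|---|---|---|
| $1$ | 0.66115 | 0.02873 | 0.08002 | 0.76990 |
| $4/3$ | 0.70904 | 0.01127 | 0.04239 | 0.76271 |
| $7/4$ | 0.74269 | 0.00448 | 0.01862 | 0.76579 |
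| $7/3$ | 0.76330 | 0.00162 | 0.00439 | 0.76931 |
| $3$ | 0.76776 | 0.00064 | 0.00006 | 0.76846 |

All five values of $U$ are below $0.77$, and consecutive values of $b$ have ratio at most $4/3$. Therefore
$$U(b)\le0.77+\frac{0.63}8\log^2\frac43<0.7766\qquad(1\le b\le3).$$
This proves the second case, and with it the theorem. $\square$

## G Notation Guide

| Symbol | Meaning |
|---|---|
| $F$, $\mathrm{OPT}$ | Information gain and its maximum over sets of size $k$ |
| $G$, $O$ | Greedy set and competitor |
| $s_t$, $d_t$ | Posterior variance and Cholesky pivot at step $t$ |
| $\delta$, $\rho$ | Average greedy gain and worst-case ratio |
| $P_t$, $b$ | Residual covariance of the competitor and its final mean diagonal entry |
| $a_t$ | Trace removed at step $t$, divided by $s_t$ |
| $C$, $m$ | Steps that remove a tracked index, and the number of indices left |
| $\Gamma$, $\eta$ | Spectral test function and trace-budget weight |
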